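# A note on de Jong's uniform convergence rates for series estimators: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of de Jong's (2002) uniform convergence rates for series estimators and their derivatives. The assumptions are his: i.i.d. data, bounded conditional fourth moments of the errors, a compact support, and approximation and growth conditions on the series. His proof also uses a mean value inequality, which holds on convex supports. It is stated explicitly here, and an example shows that it cannot be dropped. The new proof needs only the variance of an average, the Cauchy–Schwarz and Markov inequalities, and $e^z\ge 1+z$.

*JEL classification codes:* C14; C21.

*Keywords and phrases:* series estimation, uniform convergence, self-normalization.

## 1 Introduction

Under a fourth moment condition, de Jong (2002) replaced a factor $K^{1/2}$ in the uniform rate of Newey (1997) by $(\log n)^{1/2}$, where $K$ is the number of series terms. His proof takes five lemmas. It linearizes the estimator, symmetrizes the linear term, applies Hoeffding's inequality conditionally on the data, and calls on Newey's theorem, at one more derivative, for the discretization error.

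Later proofs reach further in other directions. Belloni, Chernozhukov, Chetverikov and Kato (2015) use non-commutative Khinchin inequalities and maximal inequalities for empirical processes. Chen and Christensen (2015) use truncation and Bernstein-type inequalities for scalars and matrices. With four moments, their Lemma 2.3 requires $\zeta_0(K)^4\log n=O(n)$ in the notation below, which de Jong's assumptions do not imply. Maran and Szepesvári (2026) give finite-sample least squares bounds for sub-Gaussian errors and finite supports.

The proof in this note uses no linearization, symmetrization, truncation or matrix exponential inequality, and it quotes no earlier convergence rate. One exponential moment bound, proved in a few lines, is applied directly to the noise term of the estimator. The unbounded errors then appear only through one random matrix, whose size follows from the calculation already needed for the design matrix. Both of de Jong's general theorems come from a single estimate.

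The ingredients have earlier sources. The exponential bound is a case of Bercu and Touati (2008, Lemmas 2.1 and B.1), and it is derived here from an algebraic inequality found in Catoni (2012). The mean-square calculations, the grid and the centering at the $L_2$ projection come from Newey (1997) and de Jong (2002). Conditioning on the regressors without linearizing is also done by Chen and Christensen and by Maran and Szepesvári. The contribution of this note is the way these are combined.

## 2 Definitions and main results

The data are $(y_i,x_i)$, $i=1,\dots,n$, and $\mathcal X\subset\mathbb R^r$ is the support of $x_i$. Write $g_0(x)=E(y_i|x_i=x)$ and $\varepsilon_i=y_i-g_0(x_i)$. Let $p^K(x)$ be a vector of $K=K(n)\to\infty$ approximating functions. The series estimator is $\hat g=p^{K\prime}\hat\beta$, where $\hat\beta$ is the least squares coefficient of $y_i$ on $p^K(x_i)$. Its definition for a singular design is immaterial. The population coefficient is
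$$\tilde\beta=(Ep^K(x_i)p^K(x_i)')^{-1}Ep^K(x_i)g_0(x_i).$$

For vectors and matrices, $\|A\|=(\operatorname{tr}A'A)^{1/2}$. With $\lambda$ a multi-index and $P^K$ as in Assumption 2, put
$$|h|_d=\max_{|\lambda|\le d}\sup_{x\in\mathcal X}|\partial^\lambda h(x)|,\qquad \zeta_j(K)=\max_{|\lambda|\le j}\sup_{x\in\mathcal X}\|\partial^\lambda P^K(x)\|. \tag{1}$$
The integer $d\ge0$ is fixed. The four assumptions are those of de Jong (2002).

**Assumption 1** *The observations are i.i.d., and $E(\varepsilon_i^2|x_i)\le\sigma^2$ for a constant $\sigma^2$.*

**Assumption 2** *There are nonsingular nonrandom matrices $B=B_K$ such that, with $P^K=Bp^K$: (i) all eigenvalues of $EP^K(x_i)P^K(x_i)'$ are at least $c$, for some $c>0$ not depending on $K$; (ii) $\zeta_0(K)^2K/n\to0$.*

**Assumption 3** *For some $\alpha$ and some vectors $\beta=\beta_K$, $|g_0-p^{K\prime}\beta|_d=O(K^{-\alpha})$.*

**Assumption 4** *The set $\mathcal X$ is compact, $E(\varepsilon_i^4|x_i)$ is bounded, $\zeta_d(K)(K/n)^{1/2}=O(1)$, and for some $\varphi>0$,*
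$$\zeta_{d+1}(K)K^{\alpha}\big((K/n)^{1/2}+K^{-\alpha}\big)=O(n^\varphi). \tag{2}$$

In his Equation (23), de Jong also uses the mean value inequality on $\mathcal X$. The form needed here is that, for a constant $C$ not depending on $K$,
$$\|\partial^\lambda P^K(x)-\partial^\lambda P^K(z)\|\le C\zeta_{d+1}(K)\|x-z\|\qquad(x,z\in\mathcal X,\ |\lambda|\le d). \tag{3}$$
This is automatic if $\mathcal X$ is convex, as in both of his applications. It is also automatic if the supremum defining $\zeta_{d+1}(K)$ is taken over a convex set containing $\mathcal X$. It does not follow from compactness alone, and an example at the end of Section 5 shows that both theorems are false without it.

**Theorem 1** *If Assumptions 1–4 and (3) hold, then*
$$|\hat g-g_0|_d=O_P\big(K^{-\alpha}\zeta_d(K)+\zeta_d(K)(\log n/n)^{1/2}\big). \tag{4}$$

**Theorem 2** *If Assumptions 1–4 and (3) hold, then*
$$|\hat g-g_0|_d=O_P\big(K^{-\alpha}+\zeta_d(K)(\log n/n)^{1/2}+|p^{K\prime}(\tilde\beta-\beta)|_d\big). \tag{5}$$

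## 3 Power series

Let $\mathcal X$ be a product of compact intervals on which $x_i$ has a density bounded away from zero. Newey (1997) shows that power series then satisfy Assumption 2(i) with $\zeta_j(K)=O(K^{1+2j})$ for each $j$.

**Theorem 3** *In this setting, suppose that Assumptions 1 and 3 hold, $E(\varepsilon_i^4|x_i)$ is bounded, $K^3/n\to0$ and $K^{3+4d}=O(n)$. Then*
$$|\hat g-g_0|_d=O_P\big(K^{1+2d}(K^{-\alpha}+(\log n/n)^{1/2})\big). \tag{6}$$

## 4 Regression splines

Let $\mathcal X=[-1,1]^r$, again with a density bounded away from zero. Take Newey's (1997) splines with evenly spaced knots and a fixed degree of at least $d+1$. He shows that Assumption 2(i) holds with $\zeta_j(K)=O(K^{1/2+j})$ for $j\le d+1$.

**Theorem 4** *In this setting, suppose that Assumptions 1 and 3 hold, $E(\varepsilon_i^4|x_i)$ is bounded, $K^2/n\to0$ and $K^{2+2d}=O(n)$. Then*
$$|\hat g-g_0|_d=O_P\big(K^{1/2+d}(K^{-\alpha}+(\log n/n)^{1/2})\big). \tag{7}$$

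The rates displayed in de Jong's Theorems 3 and 4, for $g_0$ with $s$ continuous derivatives, are (6) and (7) with $\alpha=s/r$ when $d=0$ and $\alpha=s-d$ when $r=1$.

## 5 Mathematical proofs

Work in the orthonormal basis $p=(EP^K(x_i)P^K(x_i)')^{-1/2}P^K$, and express all coefficient vectors in it. This leaves the functions in (4) and (5) unchanged. Write $p_i=p(x_i)$ and $\zeta_j=c^{-1/2}\zeta_j(K)$. Then (3) holds for $p$ with $\zeta_{d+1}$ in place of $\zeta_{d+1}(K)$, and
$$Ep_ip_i'=I,\qquad \|\partial^\lambda p(x)\|\le\zeta_{|\lambda|},\qquad K=E\|p_i\|^2\le\zeta_0^2\le\zeta_d^2. \tag{8}$$
Let $\rho=g_0-p'\tilde\beta$, so that $Ep_i\rho(x_i)=0$, and define four averages:
$$\hat Q=\frac1n\sum_{i=1}^n p_ip_i',\quad W=\frac1n\sum_{i=1}^n(\varepsilon_i^2+\sigma^2)p_ip_i',\quad U=\frac1n\sum_{i=1}^n p_i\varepsilon_i,\quad R=\frac1n\sum_{i=1}^n p_i\rho(x_i).$$
The two lemmas use the hypotheses of the theorems, apart from (3).

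**Lemma 1** *$\|\hat Q-I\|=o_P(1)$, $\lambda_{\max}(W)=O_P(1)$, $\|U\|=O_P((K/n)^{1/2})$ and $\|R\|=O_P(|\rho|_0(K/n)^{1/2})$.*

**Proof of Lemma 1:**

An average $\bar Z$ of i.i.d. vectors or matrices $Z_i$ satisfies
$$E\|\bar Z-E\bar Z\|^2\le E\|Z_1\|^2/n.$$
For $\hat Q$ and $W$ the right side is $O(\zeta_0^2K/n)=o(1)$, because $\|p_ip_i'\|^2\le\zeta_0^2\|p_i\|^2$ and $E(\varepsilon_i^4|x_i)$ is bounded. For $U$ it is at most $\sigma^2K/n$, and for $R$ at most $|\rho|_0^2K/n$. Since $E\hat Q=I$, $\lambda_{\max}(EW)\le2\sigma^2$ and $EU=ER=0$, Markov's inequality gives all four claims. ∎

**Lemma 2** *If $b\in\mathbb R^K$ is a function of $X=(x_1,\dots,x_n)$, then $E\exp(nb'U-nb'Wb/2)\le1$.*

**Proof of Lemma 2:**

For every real $u$,
$$e^{u-u^2/2}\le\frac1{1-u+u^2/2}\le1+u+u^2/2. \tag{9}$$
The denominator is positive. The first inequality is $e^z\ge1+z$ at $z=-u+u^2/2$, and the second holds because the two quadratics have product $1+u^4/4$.

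Given $X$, the variables $u_i=b'p_i\varepsilon_i$ are independent with mean zero, so (9) yields
$$E\big(e^{u_i-u_i^2/2}\,\big|\,X\big)\le1+\sigma^2(b'p_i)^2/2\le e^{\sigma^2(b'p_i)^2/2}.$$
Multiply over $i$, divide by the right side, and take expectations. The claim follows because $\sum_iu_i=nb'U$ and $\sum_i(u_i^2+\sigma^2(b'p_i)^2)=nb'Wb$. ∎

**Proof of Theorems 1 and 2:**

Set $H=\hat Q^{-1}$ if $\lambda_{\min}(\hat Q)\ge1/2$, and $H=0$ otherwise. Thus $H$ is a symmetric matrix depending only on $X$, and $\|Hv\|\le2\|v\|$ for all $v$. By Lemma 1 and the normal equations, with probability tending to one,
$$\hat g-g_0=p'HU+p'HR-\rho. \tag{10}$$

Consider the first term. By (2), $\zeta_{d+1}=O(n^\varphi)$. As $\mathcal X$ is bounded, it contains a grid of $O(n^{r\varphi})$ points that comes within $n^{-\varphi}$ of each of its points. Let $A$ be the set of vectors $\pm\partial^\lambda p(z)$ with $z$ in the grid and $|\lambda|\le d$. It has $N=O(n^{r\varphi})$ elements, each of norm at most $\zeta_d$. By (3), every $\pm\partial^\lambda p(x)$ with $x\in\mathcal X$ and $|\lambda|\le d$ lies within a fixed distance of $A$. Hence
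$$|p'HU|_d\le\max_{a\in A}a'HU+O(1)\|U\|, \tag{11}$$
and $\|U\|=O_P(\zeta_dn^{-1/2})$ by Lemma 1 and (8).

Put $t=\zeta_d^{-1}(\log n/n)^{1/2}$ and apply Lemma 2 with $b=tHa$. By Markov's inequality, $nb'U-nb'Wb/2$ exceeds $\log(nN)$ with probability at most $1/(nN)$. So with probability at least $1-1/n$, for all $a\in A$ at once,
$$a'HU\le\frac t2\,a'HWHa+\frac{\log(nN)}{nt}\le2t\zeta_d^2\,\lambda_{\max}(W)+\frac{\log(nN)}{nt}. \tag{12}$$
Here $\lambda_{\max}(W)=O_P(1)$ and $\log(nN)=O(\log n)$. By the choice of $t$, (11) and (12) give
$$|p'HU|_d=O_P\big(\zeta_d(\log n/n)^{1/2}\big).$$

For the second term of (10), Lemma 1 and Assumption 4 give
$$|p'HR|_d\le2\zeta_d\|R\|=O_P\big(\zeta_d(K/n)^{1/2}|\rho|_0\big)=O_P(|\rho|_d).$$
Therefore
$$|\hat g-g_0|_d=O_P\big(|\rho|_d+\zeta_d(\log n/n)^{1/2}\big). \tag{13}$$

Finally, let $h=g_0-p'\beta$ and $v=\tilde\beta-\beta=Ep_ih(x_i)$. Since $\rho=h-p'v$ and $|h|_d=O(K^{-\alpha})$, (13) implies Theorem 2. By the Cauchy–Schwarz inequality and (8),
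$$\|v\|^2=E[(v'p_i)h(x_i)]\le\|v\|\,|h|_0.$$
Thus $|p'v|_d\le\zeta_d\|v\|=O(\zeta_dK^{-\alpha})$. As $\zeta_d\ge1$, Theorem 1 follows from Theorem 2. ∎

**Proof of Theorems 3 and 4:**

The supports are convex, so (3) holds. The quoted bounds on $\zeta_j(K)$ and the conditions on $K$ give Assumption 2(ii) and the growth conditions of Assumption 4. Now apply Theorem 1. ∎

**Proof that (3) cannot be dropped:**

Let $x=\sum_{k\ge1}2\delta_k3^{-k}$, where the $\delta_k$ are independent and uniform on $\{0,1\}$, so that $\mathcal X$ is the Cantor set. Let the $k$th approximating function be $2\delta_k-1$, extended smoothly to $\mathbb R$ so as to be locally constant near $\mathcal X$. Let $y$ be standard normal and independent of $x$, and take $d=0$, $B=I$ and $K=\lfloor n^{1/3}\rfloor$. Then $g_0=0$ and $\zeta_0(K)=\zeta_1(K)=K^{1/2}$. Assumptions 1–4 hold with $\beta=\tilde\beta=0$, $\alpha=2$ and $\varphi=1$. The rates in (4) and (5) are both $O(n^{-1/3}(\log n)^{1/2})$.

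Every sign pattern occurs on $\mathcal X$, so $|\hat g|_0=\|\hat\beta\|_1$, the sum of the absolute coefficients. Given $X$ with $\hat Q$ nonsingular, $n^{1/2}\hat\beta$ is distributed as $\hat Q^{-1/2}\xi$, where $\xi\sim N(0,I_K)$. By Lemma 1,
$$\|(\hat Q^{-1/2}-I)\xi\|_1\le K^{1/2}\|(\hat Q^{-1/2}-I)\xi\|=o_P(K).$$
The law of large numbers for $\|\xi\|_1/K$ then shows that $n^{1/2}|\hat g|_0/K\to(2/\pi)^{1/2}$ in probability. The error is therefore of exact order $n^{-1/6}$, and both (4) and (5) fail. ∎

## References

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato, 2015, Some new asymptotic theory for least squares series: pointwise and uniform results, Journal of Econometrics 186, 345-366.

Bercu, B. and A. Touati, 2008, Exponential inequalities for self-normalized martingales with applications, Annals of Applied Probability 18, 1848-1869.

Catoni, O., 2012, Challenging the empirical mean and empirical variance: a deviation study, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 48, 1148-1185.

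Chen, X. and T.M. Christensen, 2015, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, Journal of Econometrics 188, 447-465.

de Jong, R.M., 2002, A note on "Convergence rates and asymptotic normality for series estimators": uniform convergence rates, Journal of Econometrics 111, 1-9.

Maran, D. and C. Szepesvári, 2026, Beyond least squares: uniform approximation and the hidden cost of misspecification, arXiv:2612.22499.

Newey, W.K., 1997, Convergence rates and asymptotic normality for series estimators, Journal of Econometrics 79, 147-168.
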